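# On the Number of Devices Needed in Federated Learning under Bounded Gradient Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods train a model for all devices while contacting only some of them. Under the Polyak–Łojasiewicz (PL) condition and a bound $\lambda$ on gradient diversity, Haddadpour and Mahdavi give a linear rate for local gradient descent that does not depend on the cohort size. We ask how few devices can suffice in total, when each contacted device uploads its entire objective and computation is unlimited. For $1<\lambda\le2$, condition number $\kappa$ and a large population, the best relative error from $n$ devices is $(1-1/\lambda)^{\Theta(n/\kappa)}$, up to a constant factor. Local gradient descent attains it with one device per round and $\Theta(\log\frac{\lambda}{\lambda-1})$ local updates. The obstruction persists for a strongly convex global objective, where $\widetilde\Omega(\sqrt\kappa\log\frac1\epsilon)$ devices are necessary, although logarithmically many suffice if every local objective is convex. This answers a question of Foster et al. in the negative. We also show that $1-1/\lambda$ is a sharp threshold for the total weight of the contacted devices, and we determine the dependence on large $\lambda$ under mean-square smoothness.

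## 1 Introduction

In federated learning, the training data stay on a large number of devices, each with its own distribution. With $p$ devices, local objectives $f_j:\mathbb R^d\to\mathbb R$ and weights $q_j\ge0$ summing to one, the goal is to solve (P1) below. A training run may only ever reach a subset $S$ of the devices, so all it can know is contained in the terms of (P2):

$$\textbf{(P1)}\ \ \min_w f(w)\triangleq\sum_{j=1}^pq_jf_j(w),\qquad\qquad\textbf{(P2)}\ \ \min_w\sum_{j\in S}q_jf_j(w).$$

Haddadpour and Mahdavi [1] measure heterogeneity by the *weighted gradient diversity*. Their Local Federated GD (LFGD) samples $K$ devices per round, lets each take $E$ gradient steps, and averages the results. Under the PL condition, their guarantee amounts to $O(\lambda\kappa^2\log\frac1\epsilon)$ rounds for every $K$, including $K=1$.

This suggests that very few devices might be enough. The factor $\kappa$ looks like a computational cost, which more local work or repeated visits to the same devices could remove. For convex local objectives this is true. Oracle lower bounds do not address the general case, since they count gradient evaluations and one device can supply any number of those. We therefore ask: *how many distinct devices must take part, if everything else is free?*

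| Source | Global objective | Number of devices | Method |
|---|---|---|---|
| [1] | PL | $O(\lambda\kappa^2\log\frac\Delta\epsilon)$ | LFGD |
| [3] | PL | $O(\lambda\kappa\log\frac\Delta\epsilon)$ | SGD |
| [3] | strongly convex | $O(\lambda\sqrt\kappa\log\frac\Delta\epsilon)$ | accelerated SGD |
| **Corollary 4.3** | PL | $\Theta(\frac\kappa\ell\log\frac\Delta\epsilon)$ | any; attained by LFGD |
| **Corollary 4.3** | nonconvex | $\Theta(\frac{L\Delta}{\ell\epsilon^2})$ | any; attained by LFGD |
| **Theorem 4.4** | strongly convex | $\Omega(\frac{\sqrt\kappa}{\ell+\log\kappa}\log\frac\Delta\epsilon)$ | any |
| Proposition 4.6 | strongly convex, all $f_j$ convex | $O(\frac1\ell\log\frac{\kappa\Delta}\epsilon)$ | projections |
| **Theorem 4.8**† | PL | $\Theta(\sqrt\lambda\,\kappa\log\frac\Delta\epsilon)$ | any |

*Table 1: Devices needed for accuracy $\epsilon$ from initial gap $\Delta$ when $p$ is large, with $\ell=\log\frac\lambda{\lambda-1}$. Our rows assume $1<\lambda\le2$, except †, which assumes $\lambda\ge2$ and mean-square smoothness.*

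### 1.1 Contributions

- We determine the number of devices needed for PL and general nonconvex objectives, up to absolute constants, for all $1<\lambda\le2$ and all $p$. The lower bound is information-theoretic and allows adaptive choice of devices.
- We prove that a strongly convex global objective still requires nearly $\sqrt\kappa$ devices per constant factor of accuracy.
- For arbitrary weights, we show that devices of total weight above $1-1/\lambda$ can solve the problem to any accuracy. Below that weight they may be unable to halve the gap.
- Under mean-square smoothness, we show that the optimal dependence on large diversity is $\sqrt\lambda$.

**Organization.** Section 2 reviews related work. Section 3 gives the model and informal results, Section 4 the formal statements, and Section 5 the remaining questions. All proofs are in the appendix.

**Notation.** Norms are Euclidean or operator norms. We write $q(S)=\sum_{j\in S}q_j$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, entrywise for vectors. Throughout, $\kappa=L/\mu\ge1$ and $\ell=\log\frac{\lambda}{\lambda-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

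## 2 Additional Related Research

**Local methods and gradient diversity.** Gradient diversity was introduced in [2]. A uniform bound on it is the strong growth condition. Under this condition, $n$ sampled gradients give expected gap at most $(1-\frac1{\lambda\kappa})^n\Delta$ for PL objectives, and at most $2(1-\frac1{\lambda\sqrt\kappa})^{n-1}\Delta$ for strongly convex ones [3]. Local methods under related assumptions are analyzed in [4, 5], whose lower bounds concern specific algorithms. Minimax rates for convex federated problems under interpolation are studied in [6], which names PL objectives as a future direction.

**Oracle lower bounds.** Chain-like functions give lower bounds for convex [7, 8], nonconvex [9], PL [10], stochastic [11] and federated [12] optimization. We borrow the quadratic chain of [7], the flat zone of [8], the gated chain of [9] and the geometric weights of [10]. These arguments hide the solution from a bounded number of local queries. They do not cover a learner who sees whole functions.

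**Sample complexity.** Foster et al. [13] study the global oracle, which reveals whole sample functions. For convex sample functions they obtain polylogarithmic dependence on $\kappa$, and they ask whether that convexity can be dropped. Arora et al. [14] observe that the sample lower bounds available to them for nonconvex stationarity all come from convex instances.

Three ingredients of our construction have precedents. Coordinates missed by an entire sample are used against empirical risk minimization in [15]. Withholding one secret from each weak coalition is the secret-sharing scheme of [16]. Repeated nonlinear maps are used in [17] to separate nearly parallel vectors at an exponential rate.

## 3 Federated Optimization from Few Devices

### 3.1 The model

We use the assumptions of [1], with the origin as the initial model.

**Assumption 1 (Smoothness and lower boundedness).** Each $\nabla f_j$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

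**Assumption 2 (Weighted gradient diversity).** For all $w$, $\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2$. Equivalently,
$$\sum_jq_j\|\nabla f_j(w)-\nabla f(w)\|^2\le(\lambda-1)\|\nabla f(w)\|^2.$$

**Assumption 3 ($\mu$-PL).** For all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.

**Definition 1.** An *$n$-device procedure* knows the weights and all parameters. It contacts at most $n$ devices, chosen adaptively and possibly at random, and receives the whole function $f_j$ from each. It then outputs a point $\hat w$.

The *device complexity* of a goal is the least $n\ge1$ for which some $n$-device procedure meets the goal with probability at least $1/2$, on every instance of every dimension.

Any method that runs $R$ rounds with cohorts of size $K$ is a $KR$-device procedure, whatever its local solver, control variates or message size. The simplest example is LFGD with $K=1$.

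> **Algorithm 1: LFGD with one device per round [1].** Start at $w=0$. In each of $n$ rounds, draw device $j$ with probability $q_j$ and repeat $w\leftarrow w-\eta\nabla f_j(w)$ a total of $E$ times.

### 3.2 PL objectives

**Theorem 3.1 (informal).** *For $1<\lambda\le2$ and many devices, the best gap that an $n$-device procedure can guarantee is of order $\Delta e^{-\Theta(n\ell/\kappa)}$. Algorithm 1 attains it with $E=\Theta(\ell)$.*

**Remark 1.** In the worst case, a device's entire objective is worth only $\Theta(\ell)$ steps of gradient descent. Even at $\lambda=1+\kappa^{-100}$, halving the gap takes $\Omega(\kappa/\log\kappa)$ devices.

**Comparison to past work.** The step-size condition of [1, Theorem 3.1] limits the exponent per round to $1/(4\lambda\kappa^2)$. With $K=1$ and $\lambda\le2$, this can be improved by a factor of order $\kappa\ell$ and no further. The factor $\kappa$ was already gained in [3].

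Our lower bound also constrains [1, Theorem 4.2]. As printed, that theorem admits the parameter value $\alpha=1$. With exact gradients, $K=1$ and $E=4$, it would divide the gap by eight in eight steps for every $\kappa$. Hence $\alpha$ must grow with $\kappa$.

### 3.3 Strongly convex objectives

**Theorem 3.2 (informal).** *For every fixed $\lambda>1$, a strongly convex $f$ requires $\Omega(\frac{\sqrt\kappa}{\log\kappa}\log\frac\Delta\epsilon)$ devices. If all $f_j$ are also convex, $O(\log\frac{\kappa\Delta}\epsilon)$ devices suffice.*

**Comparison to past work.** Accelerated SGD [3] asks each device for one gradient. Theorem 3.2 shows that asking for everything saves at most a factor $O(\log\kappa)$. The exponential separation in [13] between sample complexity and oracle complexity thus depends on convexity of the individual sample functions.

## 4 Complexity Analysis

Both lower bounds use the same idea. We distribute a hidden unit vector $u$ among the devices so that any $n$ of them can locate it only up to a squared angle of about $\rho^n$. The minimizer consists of blocks pointing along
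$$u,\quad u^{\otimes3},\quad u^{\otimes9},\quad\dots$$
Cubing roughly triples a small squared angle, so $n$ devices determine only $O(n\log\frac1\rho)$ blocks.

In each block, every device knows a subspace containing the correct direction. On average these subspaces retain at most a fraction $\rho$ of any wrong direction, *at every depth*. This keeps the gradient diversity small. It remains to link consecutive blocks by a smooth function that does not depend on $u$.

Weights are $q_j=1/p$ in the lower bounds and in the device complexities below, except in Theorem 4.7. The algorithmic guarantees hold for all weights.

### 4.1 Complexity under the PL condition

**Theorem 4.1.** *Let $1<\lambda\le2$, $\kappa\ge C$ and $1\le n\le(\lambda-1)p/8$. For every $n$-device procedure there is an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$,*
$$f(\hat w)-f^*\ge\tfrac45\Delta\exp(-Cn\ell/\kappa).$$

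In this instance the local objectives differ only through convex least-squares terms.

**Theorem 4.2.** *Let $1<\lambda\le2$. Run Algorithm 1 with $\eta=\frac1{2L}$ and $E=\max\{1,\lfloor\frac14\log\frac1{\lambda-1}\rfloor\}$. Under Assumptions 1 and 2, the average of $\mathbb E\|\nabla f\|^2$ over the $nE$ points at which gradients are taken is at most $144L\Delta/(n\ell)$. If Assumption 3 also holds, the final point satisfies*
$$\mathbb E f(w)-f^*\le\Delta\exp\big(-n\ell/(96\kappa)\big).$$

**Corollary 4.3.** *Let $1<\lambda\le2$. Under Assumptions 1–3, with $\kappa\ge C$ and $\epsilon\le\Delta/2$, the goal $f(\hat w)-f^*\le\epsilon$ has device complexity*
$$\Theta\Big(1+\min\Big\{(\lambda-1)p,\ \frac\kappa\ell\log\frac\Delta\epsilon\Big\}\Big).$$
*Under Assumptions 1 and 2, with $L\Delta/\epsilon^2\ge C$, the goal $\|\nabla f(\hat w)\|\le\epsilon$ has device complexity $\Theta(1+\min\{(\lambda-1)p,\ L\Delta/(\ell\epsilon^2)\})$.*

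### 4.2 Complexity under strong convexity

**Theorem 4.4.** *Let $1<\lambda\le2$, $\kappa\ge C$ and $1\le n\le c(\lambda-1)p/\kappa^3$. For every $n$-device procedure there is an instance satisfying Assumptions 1 and 2, with $f$ $\mu$-strongly convex, on which, with probability at least $0.9$,*
$$f(\hat w)-f^*\ge\frac\Delta{32}\exp\Big(-\frac{Cn(\ell+\log\kappa)}{\sqrt\kappa}\Big).$$

Foster et al. [13, Section 4] show that $O(\frac{\sigma^2}{\epsilon^2}\log^3\kappa)$ i.i.d. sample functions give $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$. They assume that $f$ is smooth and strongly convex, that the gradient variance is at most $\sigma^2$ everywhere, and that every sample function is convex. The last hypothesis cannot be removed.

**Corollary 4.5.** *Let $\kappa\ge C$ and $\sigma=\epsilon$. If the sample functions are $L$-smooth but only their mean is required to be $\mu$-strongly convex, then $\Omega(\sqrt\kappa/\log\kappa)$ samples are necessary.*

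For contrast, we record what random projections [18] achieve when the local objectives are convex.

**Proposition 4.6.** *Suppose Assumptions 1 and 2 hold, $f$ is $\mu$-strongly convex and every $f_j$ is convex. In each round, project the model onto $\arg\min f_j$ for a device drawn from $q$. After $n$ rounds, $\mathbb Ef(w)-f^*\le\kappa\Delta e^{-n\ell}$.*

### 4.3 Unequal weights and large diversity

**Theorem 4.7.** *Let $\lambda>1$, let $q$ be arbitrary, and let $W$ be the total weight of the $n$ heaviest devices.*

1. *If $W>1-1/\lambda$, then under Assumptions 1 and 2 an $n$-device procedure achieves $\|\nabla f(\hat w)\|\le\epsilon$ for any prescribed $\epsilon>0$.*
2. *If $W<1-1/\lambda$ and $\kappa\ge C_{\lambda,W}\,n\log(ep/n)$, then every $n$-device procedure has an instance satisfying Assumptions 1–3 on which $f(\hat w)-f^*>\Delta/2$ with probability at least $0.9$. Here $C_{\lambda,W}$ depends only on $\lambda$ and $W$.*

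**Theorem 4.8.** *Weaken the smoothness in Assumption 1 to $\sum_jq_j\|\nabla f_j(w)-\nabla f_j(v)\|^2\le L^2\|w-v\|^2$, and keep Assumptions 2 and 3. Let $\lambda\ge2$, $\kappa\ge C\sqrt\lambda$, $p\ge8\lambda$ and $\epsilon\le\Delta/2$. The goal $f(\hat w)-f^*\le\epsilon$ has device complexity*
$$\Theta\big(\min\{p,\ \sqrt\lambda\,\kappa\log(\Delta/\epsilon)\}\big).$$

**Remark 2.** The cohort size $K=\Omega(\sqrt\lambda)$ appears as a sufficient condition in [1, Theorem 3.3]. In the class of Theorem 4.8, with $p$ large, it is necessary for any method that matches the $O(\kappa\log\frac\Delta\epsilon)$ rounds of gradient descent.

## 5 Conclusion and Future Directions

Without convexity of the local objectives, the condition number governs how many devices must be contacted, even when their gradients are almost identical. For PL objectives of low diversity, plain local descent already uses each device optimally, up to a constant factor.

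Three gaps remain. For fixed $\lambda$, the strongly convex bounds differ by a factor $\log\kappa$. For individually smooth objectives and large $\lambda$, we only place the PL complexity between $\kappa\log\frac\Delta\epsilon$ and $\sqrt\lambda\kappa\log\frac\Delta\epsilon$. Finally, our instances have finite but at least doubly exponential dimension. They limit dimension-free guarantees such as those of [1], and we do not determine the complexity in moderate dimension.

# Appendix

We first introduce the objects shared by both lower bounds. All lemmas are proved in Appendix E.

**Covers.** An *$(n,\rho,\pi)$-cover* is a list $B_1,\dots,B_N$ of sets of devices such that $q(B_i)\le\rho<1$ for all $i$, and every set of at most $n$ devices lies in at least $\pi N$ of the $B_i$. Repeating the list preserves both properties.

**Lemma 1.** *If $q_j=1/p$ and $1\le n\le\rho p$, there is an $(n,\rho,(\rho/6)^n)$-cover.*

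**Hidden directions.** Fix a cover, a number $\beta\in(0,1]$ and a depth $T\ge2$. Repeat the list until $N\ge3^T$. Choose unit vectors $b_+,b_-\in\mathbb R^2$ with nonnegative entries and $\langle b_+,b_-\rangle=e^{-\beta/N}$. For a secret $z\in\{+,-\}^N$, define
$$u_1=b_{z_1}\otimes\dots\otimes b_{z_N},\qquad u_{k+1}=u_k^{\otimes3}.$$
Each $u_k$ is an entrywise nonnegative unit vector in a Euclidean space $\mathcal H_k$. After regrouping factors, $u_k=\bigotimes_ib_{z_i}^{\otimes m_k}$ with $m_k=3^{k-1}$. The model is $w=(w_1,\dots,w_T)\in\bigoplus_k\mathcal H_k$, and $P$ is the orthogonal projector onto $U=\bigoplus_k\mathbb Ru_k$.

Let $o$ be the $N$-th tensor power of the unit vector along $b_++b_-$. Neither $o$ nor $\omega=\langle o,u_1\rangle$ depends on $z$. By the AM–GM inequality,
$$\omega=\Big(\frac{1+e^{-\beta/N}}2\Big)^{N/2}\ge e^{-\beta/4}>\frac12,\qquad 1-\omega^2\le\frac\beta2.\tag{1}$$

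**What a device knows.** Device $j$ knows $z_i$ exactly when $j\notin B_i$. Define a block-diagonal orthogonal projector $\Pi_j$ as follows. On $\mathcal H_k$ it is a tensor product over $i$, whose $i$-th factor is the identity if $j\in B_i$ and the projector onto $b_{z_i}^{\otimes m_k}$ otherwise.

**Lemma 2.** *$\Xi_j=\Pi_j-P$ is an orthogonal projector that vanishes on $U$, and $\sum_jq_j\Xi_j\preceq\rho(I-P)$.*

**Lemma 3.** *Suppose $f_j$ depends on $z$ only through $\Pi_j$. Let $k_0=\lceil\log_3\frac{20}{\beta\pi}\rceil$. For every $n$-device procedure there is a $z$ such that, with probability at least $0.9$,*
$$\langle\hat w_k,u_k\rangle^2\le\tfrac12\|\hat w_k\|^2\quad\text{for all }k_0<k\le T.\tag{2}$$

Since $k_0$ does not depend on $T$, we may take $T$ as large as needed afterwards.

**Scaling.** Replacing every $f_j$ by $c_1f_j(c_2\,\cdot)$ changes neither the diversity nor the condition number. It lets us set the smoothness bound to $L$ and the initial gap to $\Delta$. In both constructions the initial gap is independent of $z$, so the scaling reveals nothing. It therefore suffices to bound the condition number and the relative gap.

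## A Proof of Theorem 4.1

We prove a more general statement.

**Proposition A.1.** *Suppose an $(n,\rho,\pi)$-cover exists, $0<\gamma\le\frac12$ and $\kappa\ge C/(\gamma(1-\rho))$. For every $n$-device procedure there is an instance satisfying Assumptions 1–3 with $\lambda=1+\frac{\rho}{(1-\rho)(1-\gamma)^2}$ on which, with probability at least $0.9$,*
$$f(\hat w)-f^*\ge\frac45\Delta\exp\Big(-\frac{C\log(1/(\gamma\pi))}{\gamma(1-\rho)\kappa}\Big).$$

Theorem 4.1 follows by taking $\gamma=\frac12$, $\rho=(\lambda-1)/8$ and the cover of Lemma 1. The diversity is then at most $\lambda$, and $\log(2/\pi)\le Cn\ell$.

**Construction.** Let $\beta=\gamma^2/200$ and $D\ge1$. Put $a_k=(1+1/D)^{-k/2}$ and $y_k=w_k/a_k$. For vectors and scalars, let $\phi(y)=y/\sqrt{1+\|y\|^2}$. Define
$$s_1=\langle\phi(y_1),o\rangle,\qquad s_k=\big\langle\phi(y_k),\phi(16y_{k-1})^{\otimes3}\big\rangle\quad(k\ge2),$$
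$$r_k=(\tfrac14-s_k)_+,\qquad H(w)=\sum_{k=1}^Ta_k^2r_k^2+160\|w_-\|^2.$$
The function $H$ does not depend on $z$.

**Lemma A.2.** *$H$ is $L_0$-smooth for an absolute constant $L_0\ge320$, and it vanishes at $(a_ku_k)_k$. For every $w\in U$,*
$$H(w)\le2600D\,\|P\nabla H(w)\|^2,\qquad\|(I-P)\nabla H(w)\|\le\tfrac\gamma2\|P\nabla H(w)\|.$$

The local objectives are
$$f_j(w)=H(w)+\frac A2\|(I-\Pi_j)w\|^2,\qquad A=\frac{2L_0}{\gamma(1-\rho)}.$$
Then $f(w)=H(w)+\frac12\langle w,Qw\rangle$ with $Q=A\sum_jq_j(I-\Pi_j)$, and $f^*=0$. Lemma 2 gives
$$QP=0,\qquad Q\succeq A(1-\rho)(I-P)=\frac{2L_0}\gamma(I-P).\tag{3}$$

**Step 1: The global gradient.** Fix $w$. Let $x=(I-P)w$ and $G=P\nabla H(Pw)$. Then $G\perp Qw$, and (3) gives $L_0\|x\|\le\frac\gamma2\|Qw\|$. By Lemma A.2,
$$\|\nabla f(w)-G-Qw\|\le L_0\|x\|+\tfrac\gamma2\|G\|\le\gamma\|G+Qw\|.$$
Hence
$$\|\nabla f(w)\|^2\ge(1-\gamma)^2\big(\|G\|^2+\|Qw\|^2\big).\tag{4}$$

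**Step 2: Diversity.** Each $I-\Pi_j$ is a projector, so
$$\sum_jq_j\|\nabla f_j(w)-\nabla f(w)\|^2=A\langle w,Qw\rangle-\|Qw\|^2\le\frac\rho{1-\rho}\|Qw\|^2,$$
where the inequality uses (3). Together with (4), this is Assumption 2 with the stated $\lambda$.

**Step 3: The PL condition.** Smoothness of $H$, Lemma A.2 and (4) give
$$\begin{aligned}f(w)&\le H(Pw)+\tfrac\gamma2\|G\|\|x\|+\tfrac{L_0}2\|x\|^2+\tfrac12\|x\|\|Qw\|\\&\le2601D\big(\|G\|^2+\|Qw\|^2\big)\le CD\|\nabla f(w)\|^2.\end{aligned}$$
Each $f_j$ is $(L_0+A)$-smooth. The condition number is therefore at most $C_0D/(\gamma(1-\rho))$ for an absolute constant $C_0$. Set $D=\gamma(1-\rho)\kappa/C_0$, which is at least one by hypothesis.

**Step 4: The remaining gap.** Suppose (2) holds, and write $y_k=\hat w_k/a_k$. For $k>k_0$, at least half of $\|y_k\|^2$ is orthogonal to $u_k$. Using $s_k\le\|y_k\|$ and (3),
$$f(\hat w)\ge\sum_{k>k_0}a_k^2\Big[(\tfrac14-\|y_k\|)_+^2+320\|y_k\|^2\Big]\ge\frac{320}{321}\cdot\frac1{16}\sum_{k>k_0}a_k^2.$$
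Also $f(0)=\frac1{16}\sum_ka_k^2$. As $T\to\infty$, the ratio of the two sums tends to $(1+1/D)^{-k_0}\ge e^{-k_0/D}$. For large $T$ we obtain $f(\hat w)\ge\frac45e^{-k_0/D}f(0)$. Since $k_0\le C\log\frac1{\gamma\pi}$, Lemma 3 completes the proof. ∎

## B Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** The choice of $E$ gives $\ell\le\log2+4(E+1)\le9E$. Condition on the start $w^0$ of a round.

If $E=1$, smoothness and $\lambda\le2$ give $\mathbb Ef(w^1)\le f(w^0)-\frac\eta2\|\nabla f(w^0)\|^2$. This implies both claims.

Now let $E\ge2$, so that $\sqrt{\lambda-1}\le e^{-2E}$. Compare the local iterates $w^t$ with the iterates $v^t$ of gradient descent on $f$, with the same start and step size. The $v^t$ do not depend on the sampled device, so Assumption 2 applies at them. Put
$$g_t=\|\nabla f(v^t)\|,\qquad V=\sum_{t<E}g_t^2,\qquad d_t=(\mathbb E\|w^t-v^t\|^2)^{1/2}.$$
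Minkowski's inequality gives $d_{t+1}\le\frac32d_t+\eta\sqrt{\lambda-1}\,g_t$. By Cauchy–Schwarz,
$$d_t\le\eta\sqrt{\lambda-1}\,(3/2)^E\sqrt V\le\eta e^{-E}\sqrt V\qquad(t\le E).$$
Smoothness gives $f(v^0)-f(v^E)\ge\frac34\eta V$ and $g_E\le\frac32\sqrt V$. Therefore
$$\mathbb Ef(w^E)\le f(v^E)+g_Ed_E+\tfrac L2d_E^2\le f(v^E)+\tfrac38\eta V\le\tfrac12\big(f(v^0)+f(v^E)\big).\tag{5}$$
The expected decrease in the round is thus at least $\frac38\eta V$. Moreover,
$$\sum_{t<E}\mathbb E\|\nabla f(w^t)\|^2\le2V+2L^2\sum_{t<E}d_t^2\le3V.$$
Summing over rounds bounds the average squared gradient by $16L\Delta/(nE)\le144L\Delta/(n\ell)$.

Under Assumption 3, let $\Delta_0=f(w^0)-f^*$ and $x=3E/(4\kappa)$. Then $f(v^E)-f^*\le e^{-x}\Delta_0$. We use
$$\tfrac12(1+e^{-x})=e^{-x/2}\cosh(x/2)\le e^{-x/2+x^2/8}.\tag{6}$$
If $x\le3$, then (5) and (6) give $\mathbb Ef(w^E)-f^*\le e^{-x/8}\Delta_0$. If $x>3$, combine the first inequality of (5) with $g_E^2\le2L(f(v^E)-f^*)$:
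$$\mathbb Ef(w^E)-f^*\le2(f(v^E)-f^*)+Ld_E^2\le3e^{-x}\Delta_0\le e^{-x/8}\Delta_0.$$
Finally, $x/8\ge\ell/(96\kappa)$. ∎

**Proof of Corollary 4.3.** The upper bounds follow from Theorem 4.2 with Markov's inequality, and from Theorem 4.7(1). The first lower bound follows from Theorem 4.1. For the second, apply Theorem 4.1 with $\mu=\epsilon^2/\Delta$. A gap above $\Delta/2$ then forces $\|\nabla f\|>\epsilon$. ∎

## C Proofs of Theorem 4.4, Corollary 4.5 and Proposition 4.6

**Construction.** Take $\beta=1$ and $D\ge2$. We need a link that equals $(x-x')^2$ at $(xu_k,x'u_{k+1})$ but does not refer to $z$. For $Y=(y,y')\in\mathcal H_k\times\mathcal H_{k+1}$, regard $y'$ as a 3-tensor over $\mathcal H_k$ and set
$$\Gamma(Y)=\langle y',y^{\otimes3}\rangle+\sum_{a,b,c,d,i}y'_{abc}\,y'_{abd}\,y'_{cdi}\,y_i,\qquad\psi(Y)=\|Y\|^2-\frac{2\Gamma(Y)}{\|Y\|^2},$$
with $\psi(0)=0$.

Fix an even, convex, smooth function $g_0$ that vanishes on $[-\frac12,\frac12]$ and has slope one on $[1,\infty)$. Put $g(s)=D^{-2}g_0(Ds)$ and $h=g(\sqrt\psi)$.

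**Lemma C.1.** *We have $\psi\ge0$. The function $h$ is smooth, with $\|\nabla h\|\le C$, $\|\nabla^2h\|\le C$ and $\|\nabla^3h\|\le CD$. Moreover,*
$$h(xu_k,x'u_{k+1})=g(x-x'),\qquad\nabla h\big(u_k,(1-\tfrac1D)u_{k+1}\big)=\tfrac1D(u_k,-u_{k+1}).$$

To start the chain, define on $\mathcal H_1$
$$s(y)=\tfrac12\big(1+\|y\|^2-(\langle y,o\rangle/\omega-1)^2\big).$$
Then $s(xu_1)=x$ and $\nabla s(u_1)=u_1$. Let $h_1(Y)=h(Y)-s(y)/(D-1)$, and let $h_k=h$ for $k\ge2$.

Let $\chi$ be a fixed smooth radial cutoff, equal to one for $\|Y\|\le4$ and zero for $\|Y\|\ge5$. Put
$$a_k=(1-1/D)^{k-1},\qquad Y_k=(w_k,w_{k+1})/a_k,\qquad\mu_0=\frac1{D(D-1)}.$$
For $\Pi\in\{P,\Pi_1,\dots,\Pi_p\}$, define
$$F_\Pi(w)=\frac{\mu_0}2\|w\|^2+\frac{\|w_T\|^2}{2D}+\sum_{k<T}a_k^2\Big[\chi(Y_k)\,h_k(\Pi Y_k)+M(\|Y_k\|-2)_+^2\Big],$$
where $M$ is a large absolute constant. The local objectives are $f_j=F_{\Pi_j}$. Each block occurs in at most two brackets, so they are $L_1$-smooth for an absolute constant $L_1$.

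**Step 1: A common critical point.** Let $w^*=(a_ku_k)_k$. At this point $\Pi Y_k=Y_k$ and $\|Y_k\|<2$. By Lemma C.1, the $k$-th block of $\nabla F_\Pi(w^*)$ is
$$a_k\Big(\mu_0+\frac1D-\frac1{D-1}\Big)u_k=0.$$
The term $1/D$ comes from link $k$, or from $\|w_T\|^2/(2D)$ when $k=T$. The term $-1/(D-1)$ comes from link $k-1$, or from $s$ when $k=1$.

**Step 2: $F_P$ is $\mu_0$-strongly convex.** By Lemma C.1, $h_k(PY)$ is $g$ applied to a linear form, minus a linear form when $k=1$. Each bracket is therefore convex on $\|Y\|<4$. On $\|Y\|>3$, the Hessian of $M(\|Y\|-2)^2$ is at least $\frac23MI$. For large $M$ this dominates the bounded Hessian of the other term. So each bracket is locally convex everywhere, and hence convex.

**Step 3: Strong convexity and diversity of $f$.** The local objectives are close to $F_P$ in mean square.

**Lemma C.2.** *There is an absolute constant $C_1\ge1$ such that, for all $w$ and $v$,*
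$$\sum_jq_j\|\nabla^2(f_j-F_P)(w)\,v\|^2\le C_1^2D^2\rho\|v\|^2,\qquad\sum_jq_j\|\nabla(f_j-F_P)(w)\|^2\le C_1^2D\rho.$$

Choose $\rho=(\lambda-1)/(4C_1^2D^6)$. Then $C_1D\sqrt\rho\le\sqrt{\lambda-1}\,\mu_0/2$. By Jensen's inequality, $\|\nabla^2(f-F_P)\|\le\mu_0/2$. Thus $f$ is $\frac{\mu_0}2$-strongly convex, with minimizer $w^*$.

By Step 1, $\nabla(f_j-F_P)$ vanishes at $w^*$. Integrating its derivative along the segment from $w^*$ to $w$ gives
$$\sum_jq_j\|\nabla f_j(w)-\nabla F_P(w)\|^2\le(\lambda-1)\frac{\mu_0^2}4\|w-w^*\|^2\le(\lambda-1)\|\nabla f(w)\|^2.$$
The variance about the mean is no larger than the left side, so Assumption 2 holds.

The condition number is at most $2L_1D^2$, and we set $D=\sqrt{\kappa/(2L_1)}$. The hypothesis on $n$ then ensures $n\le\rho p$. Lemma 1 applies and gives $k_0\le Cn(\ell+\log\kappa)$.

**Step 4: The remaining gap.** We have $f(0)=0$ and $f(w^*)\ge-\frac1{D-1}$, so $f(0)-f^*\le\mu_0D$. Under (2), $\|\hat w_k-a_ku_k\|^2\ge a_k^2/2$ for $k>k_0$. For large $T$,
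$$f(\hat w)-f^*\ge\frac{\mu_0}8\sum_{k>k_0}a_k^2\ge\frac{\mu_0D}{32}\Big(1-\frac1D\Big)^{2k_0}\ge\frac{\mu_0D}{32}e^{-4k_0/D}.\tag{7}$$
Lemma 3 now proves Theorem 4.4. ∎

**Proof of Corollary 4.5.** Take $\lambda=2$ and $p$ large. An algorithm that uses $n$ uniform samples of the $f_j$ is an $n$-device procedure. If $n\le c\sqrt\kappa/\log\kappa$, then $k_0\le D$. Strong convexity and (7) give $\|\nabla f(\hat w)\|^2\ge cD^{-3}$ with probability at least $0.9$.

By Lemma C.2, the gradient variance is at most $D^{-5}$ everywhere. Let $\epsilon$ be a small constant times $D^{-3/2}$. For large $D$, the variance is below $\epsilon^2$ while $\mathbb E\|\nabla f(\hat w)\|>\epsilon$. Scaling gives any prescribed $L$ and $\epsilon$. ∎

**Proof of Proposition 4.6.** By Assumption 2, $w^*$ minimizes every $f_j$. Fix $x$ and let $x_j$ be its projection onto $\arg\min f_j$. For $s>0$, let $y$ minimize $f+\frac1{2s}\|\cdot-x\|^2$, so that $s\nabla f(y)=x-y$. Convexity gives $\langle\nabla f_j(y),x_j-y\rangle\le0$. Therefore
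$$\|\nabla f(y)\|\|x-y\|\le\sum_jq_j\langle\nabla f_j(y),x-x_j\rangle\le\sqrt\lambda\,\|\nabla f(y)\|\Big(\sum_jq_j\|x-x_j\|^2\Big)^{1/2}.$$
As $s\to\infty$ we have $y\to w^*$, so $\sum_jq_j\|x-x_j\|^2\ge\|x-w^*\|^2/\lambda$.

Projections satisfy $\|x_j-w^*\|^2\le\|x-w^*\|^2-\|x-x_j\|^2$. Each round thus multiplies the expected squared distance by at most $1-1/\lambda=e^{-\ell}$. Converting distances to function values costs a factor $\kappa$. ∎

## D Proofs of Theorems 4.7 and 4.8

**Proof of Theorem 4.7.** For part 1, let $S$ be the $n$ heaviest devices and $f_S=\sum_{j\in S}q_jf_j$. By Cauchy–Schwarz,
$$\|\nabla f-\nabla f_S\|\le\theta\|\nabla f\|,\qquad\theta=\sqrt{\lambda(1-W)}<1.$$
Since $f$ is smooth and bounded below, $\inf\|\nabla f\|=0$, and so $\inf\|\nabla f_S\|=0$. Search a countable dense set for a point with $\|\nabla f_S\|<(1-\theta)\epsilon$. At that point $\|\nabla f\|\le\epsilon$.

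For part 2, the $n$-element sets of devices form an $(n,W,1/\binom pn)$-cover. Since $W/(1-W)<\lambda-1$, some $\gamma>0$ depending only on $\lambda$ and $W$ makes the diversity in Proposition A.1 at most $\lambda$. The claim follows from $\log\binom pn\le n\log(ep/n)$. ∎

**Proof of Theorem 4.8, lower bound.** We make informative devices rare, as [11] does with informative samples. Let $p'=\lceil2p/\lambda\rceil\ge16$ and $s=p/p'\in[\lambda/4,\lambda/2]$.

Take an instance on $p'$ devices with diversity at most $2$ and smoothness $L/\sqrt\lambda$. Multiply its objectives by $s$, assign them to uniformly random distinct devices among the $p$, and give all other devices the zero function. The global objective is unchanged. The diversity is at most $2s\le\lambda$, and the mean-square smoothness constant is at most $L\sqrt{s/\lambda}\le L$.

A procedure that contacts $n\le p/160$ devices sees a sample without replacement, so it meets at most $n/s$ informative devices in expectation. With probability at least $0.9$ it meets at most $n'=\lceil10n/s\rceil\le p'/8$ of them. Simulating it, and stopping if it needs more, gives an $n'$-device procedure for the smaller instance.

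By Theorem 4.1, for some instance and assignment, with probability at least $0.8$,
$$f(\hat w)-f^*\ge\tfrac45\Delta e^{-C(1+n/\lambda)\sqrt\lambda/\kappa}\ge\tfrac34\Delta e^{-Cn/(\sqrt\lambda\kappa)}.$$
The last step uses that $\kappa/\sqrt\lambda$ exceeds a large constant.

**Upper bound.** Contacting all $p$ devices suffices. For the other term we use the PAGE estimator [19]. Let $m=\lceil\sqrt\lambda\rceil$, $\eta=\frac1{4L}$ and $w^{t+1}=w^t-\eta v^t$.

At $t=0$, and with probability $1/m$ at each later step, $v^t$ averages $\nabla f_j(w^t)$ over $8m^2$ fresh draws. Otherwise, $v^t$ is $v^{t-1}$ plus the average of $\nabla f_j(w^t)-\nabla f_j(w^{t-1})$ over $m$ fresh draws.

Write $d_t=\mathbb E\|v^t-\nabla f(w^t)\|^2$, $G_t=\mathbb E\|\nabla f(w^t)\|^2$ and $V_t=\mathbb E\|v^t\|^2$. Independence and smoothness give
$$md_{t+1}\le(m-1)d_t+\tfrac18G_{t+1}+\tfrac1{16}V_t\le(m-1)d_t+\tfrac14G_t+\tfrac5{64}V_t,$$
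$$\mathbb Ef(w^{t+1})\le\mathbb Ef(w^t)-\tfrac\eta2G_t-\tfrac{3\eta}8V_t+\tfrac\eta2d_t.$$
Since $m\le4\kappa$, the quantity $\Psi_t=\mathbb Ef(w^t)-f^*+\eta md_t$ satisfies
$$\Psi_{t+1}\le\Psi_t-\tfrac\eta4G_t-\tfrac\eta2d_t\le\big(1-\tfrac1{8\kappa}\big)\Psi_t.$$

To bound $\Psi_0$, consider the first $m$ iterates of exact gradient descent from $0$ with step $1/L$. One of them, $x$, has $\|\nabla f(x)\|^2\le2L\Delta/m$ and $\|x\|^2\le2m\Delta/L$. Hence
$$\sum_jq_j\|\nabla f_j(0)\|^2\le\big(\sqrt\lambda\|\nabla f(x)\|+L\|x\|\big)^2\le8mL\Delta,$$
which gives $\Psi_0\le\frac54\Delta$.

After $t=\lceil8\kappa\log(5\Delta/\epsilon)\rceil$ steps, the gap exceeds $\epsilon$ with probability at most $\frac14$. The expected number of draws is at most $8m^2+9mt=O(\sqrt\lambda\kappa\log\frac\Delta\epsilon)$. Stopping at four times this number adds failure probability at most $\frac14$. ∎

## E Proof of Omitted Lemmas

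### E.1 Proof of Lemma 1

List all sets of size $b=\lfloor\rho p\rfloor\ge\max\{n,\rho p/2\}$. The fraction that contains a given $n$-element set is
$$\binom bn\Big/\binom pn\ge\Big(\frac b{ep}\Big)^n\ge(\rho/6)^n.$$
Smaller sets lie in at least as many. ∎

### E.2 Proof of Lemma 2

In the $i$-th factor of $\mathcal H_k$, choose an orthonormal basis containing $b_{z_i}^{\otimes m_k}$. The product basis diagonalizes $P$ and every $\Pi_j$, and all of them fix $u_k$. Any other basis vector differs from $u_k$ in some factor $i$, so $\Pi_j$ annihilates it whenever $j\notin B_i$. Its eigenvalue under $\sum_jq_j\Xi_j$ is therefore at most $q(B_i)\le\rho$. ∎

### E.3 Proof of Lemma 3

Draw $z$ uniformly and fix the procedure's random seed. When it contacts device $j$, reveal all $z_i$ with $j\notin B_i$. These signs determine $f_j$, so the procedure becomes a decision tree on $z$.

At a leaf with contacted set $S$, the output is fixed. The unread signs are those with $S\subseteq B_i$. There are $r\ge\pi N$ of them, and given the leaf they are independent and uniform.

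The conditional mean of $u_ku_k^\top$ is a tensor product over $i$. A read factor has norm one. An unread factor averages the projectors onto two unit vectors with inner product $e^{-x}$, where $x=\beta m_k/N\le1$. Its norm is $\frac12(1+e^{-x})$, which is at most $e^{-x/4}$ by (6). For $k>k_0$,
$$\mathbb E\big[\langle\hat w_k,u_k\rangle^2\mid\text{leaf}\big]\le e^{-\beta\pi m_k/4}\|\hat w_k\|^2\le\exp(-5\cdot3^{k-k_0-1})\|\hat w_k\|^2.$$
By Markov's inequality and a union bound, (2) fails with probability at most $2\sum_{i\ge0}e^{-5\cdot3^i}<0.1$. Averaging over the seed and then fixing a suitable $z$ proves the lemma. ∎

### E.4 Proof of Lemma A.2

**Smoothness.** The map $\phi$ and its first two derivatives are bounded by absolute constants in every dimension. The same then holds for $s_k$ as a function of $(y_{k-1},y_k)$, so $r_k^2$ has a $C$-Lipschitz gradient in these variables. Consecutive $a_k$ differ by a factor at most $\sqrt2$, and each block occurs in at most two terms. The function $160\|w_-\|^2$ is $320$-smooth. Thus $H$ is $L_0$-smooth.

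**The gradient along $U$.** Let $w_k=a_kt_ku_k$. Put $\tau_0=\omega$, $\tau_k=\phi(16t_k)^3$ and $\nu_k=a_k(t_k)_-$, with $\nu_0=\nu_{T+1}=0$. Then
$$s_k=\phi(t_k)\tau_{k-1},\qquad 0\le r_k\le\tfrac54,\qquad\|w_-\|=\|\nu\|,$$
where the last identity uses $u_k\ge0$. If all $t_k=1$, then every $s_k>\frac14$ and $H=0$.

Let $g_k=-\langle\nabla_{w_k}H,u_k\rangle$, so that $\|g\|=\|P\nabla H\|$. Differentiating gives
$$g_k=J_k+\frac{2a_{k+1}^2}{a_k}r_{k+1}\phi(t_{k+1})\frac{d\tau_k}{dt_k}+320\nu_k,\qquad J_k=2a_kr_k\phi'(t_k)\tau_{k-1}.$$
The middle term is absent for $k=T$. Since $0\le d\tau_k/dt_k\le48$, it is at least $-120\nu_{k+1}$. Also $J_k\ge(J_k)_+-40\nu_{k-1}$. Therefore
$$0\le(J_k)_++320\nu_k\le g_k+40\nu_{k-1}+120\nu_{k+1}.$$
Taking norms gives $\|J_++320\nu\|\le\|g\|+160\|\nu\|$. Both $J_+$ and $\nu$ are nonnegative, so
$$\|\nu\|\le\|g\|/160,\qquad\|J_+\|\le2\|g\|.$$

**The value of $H$.** Let $k^*$ be the first index with $r_{k^*}>\frac18$, or $T$ if there is none. We claim that $\tau_{k-1}\ge\frac12$ for all $k\le k^*$. This holds for $k=1$ by (1). If it holds for some $k<k^*$, then $s_k\ge\frac18$ forces $t_k\ge\frac18$, so $\tau_k\ge\phi(2)^3>\frac12$.

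Suppose $k\le k^*$ and $r_k>0$. Then $\phi(t_k)<\frac12$, and there are two cases.

- If $\phi(t_k)\ge-\frac12$, then $\phi'(t_k)=(1-\phi(t_k)^2)^{3/2}>\frac12$, so $a_kr_k\le2J_k$.
- Otherwise $t_k<-\frac12$, so $a_kr_k\le3\nu_k$.

It follows that
$$\sum_{k\le k^*}a_k^2r_k^2\le(2\|J_+\|+3\|\nu\|)^2\le25\|g\|^2.\tag{8}$$
If $k^*<T$, then $r_{k^*}>\frac18$, and
$$\sum_{k>k^*}a_k^2r_k^2\le\tfrac{25}{16}Da_{k^*}^2\le100D\,a_{k^*}^2r_{k^*}^2\le2500D\|g\|^2.$$
Adding (8) and $160\|\nu\|^2$ gives $H\le2600D\|g\|^2$.

**The gradient across $U$.** The Jacobian of $\phi$ at $tu_k$ preserves $\mathbb Ru_k$ and acts on its orthogonal complement as a scalar in $(0,1]$. The partial gradients of $\langle y',y^{\otimes3}\rangle$ at multiples of $u_{k-1}$ and $u_k$ are again multiples of these vectors. Also $w_-\in U$. So the only component of $\nabla H$ outside $U$ comes from $o$. By (1) and (8), its norm is at most
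$$2a_1r_1\sqrt{1-\omega^2}\le10\sqrt{\beta/2}\,\|g\|=\tfrac\gamma2\|g\|.\qquad∎$$

### E.5 Proof of Lemma C.1

The second term of $\Gamma$ comes from the 4-linear form $\sum X_{abc}X'_{abd}X''_{cdi}y_i$. This is the Frobenius inner product of two matrices indexed by $(c,d)$, whose Frobenius norms are at most $\|X\|\|X'\|$ and $\|X''\|\|y\|$. Both terms of $\Gamma$ thus come from 4-linear forms of norm at most one, and $|\Gamma(Y)|\le\|y\|\|y'\|\|Y\|^2$. Hence
$$(\|y\|-\|y'\|)^2\le\psi(Y)\le2\|Y\|^2,\qquad\|\nabla^i\psi(Y)\|\le C\|Y\|^{2-i}\quad(Y\ne0,\ i\le3).\tag{9}$$

In particular, $\psi$ is nonnegative with a $C$-Lipschitz gradient, which implies $\|\nabla\psi\|^2\le C\psi$. Let $\xi=\sqrt\psi$. Where $\xi>0$, the chain rule and $\|Y\|\ge\xi/\sqrt2$ give $\|\nabla^i\xi\|\le C\xi^{1-i}$ for $i=1,2,3$.

The function $h=g(\xi)$ vanishes on the open set $\xi<\frac1{2D}$. Elsewhere $\|\nabla^i\xi\|\le CD^{i-1}$ and $|g^{(i)}|\le CD^{i-2}$. So $h$ is smooth and $\|\nabla^ih\|\le CD^{i-2}$ for $i=1,2,3$.

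At $(xu_k,x'u_{k+1})$ we have $\Gamma=x'x^3+x'^3x$, so $\psi=(x-x')^2$. For $x,x'>0$, the first inequality in (9) is an equality at this point, so its two sides have the same gradient there. If $x>x'>0$, this gives $\nabla\xi=(u_k,-u_{k+1})$. Finally, $g'(1/D)=1/D$. ∎

### E.6 Proof of Lemma C.2

Fix $k$, and let $\varphi_j(Y)=h_k(\Pi_jY)-h_k(PY)$. Only $\|Y\|\le5$ matters. On this ball, $h_k$ and its first two derivatives are bounded by $C$, and its third derivative by $CD$. We have $|\varphi_j|\le C\|\Xi_jY\|$ and
$$\nabla\varphi_j=\Pi_j\big[\nabla h_k(\Pi_jY)-\nabla h_k(PY)\big]+\Xi_j\nabla h_k(PY),$$
$$\begin{aligned}\nabla^2\varphi_j\,v={}&\Pi_j\big[\nabla^2h_k(\Pi_jY)-\nabla^2h_k(PY)\big]\Pi_jv\\&+\Pi_j\nabla^2h_k(PY)\,\Xi_jv+\Xi_j\nabla^2h_k(PY)Pv.\end{aligned}$$
The two brackets have norms at most $C\|\Xi_jY\|$ and $CD\|\Xi_jY\|$.

In every resulting bound, $\Xi_j$ acts on a vector $x$ that does not depend on $j$, and Lemma 2 gives $\sum_jq_j\|\Xi_jx\|^2\le\rho\|x\|^2$. The root mean squares over $j$ of $\varphi_j$, $\nabla\varphi_j$ and $\nabla^2\varphi_j\,v$ are therefore at most $C\sqrt\rho$, $C\sqrt\rho$ and $CD\sqrt\rho\|v\|$. By the product rule, the same holds for $\chi\varphi_j$.

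Now $f_j-F_P$ is the sum over $k$ of the terms $a_k^2(\chi\varphi_j)(Y_k)$. Passing from $Y_k$ to $w$ multiplies the gradient by $a_k$ and leaves the Hessian unchanged. Terms whose indices have the same parity involve disjoint blocks. Summing the two parity classes separately, and using $\sum_ka_k^2\le D$, proves both bounds. ∎
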